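# Lower bounds for subsumption testing, locality and interpolation in extensions of $\mathcal{EL}^+$ with $n$-ary roles

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine the complexity of the extension of $\mathcal{EL}^+$ with $n$-ary role compositions and existential role restrictions which Sofronie-Stokkermans proposed as a tractable logic. We leave out identity inclusions and concrete domains. If arities are unbounded, subsumption is EXPTIME-complete, and natural fragments are complete for PTIME, NP and PSPACE. For fixed role axioms of arity at most $k+1$, time $O(n^{k+2})$ suffices. For every $k\ge2$ we construct such axioms for which, unconditionally, no deterministic word RAM tests subsumption in time $O(n^{\lfloor k/2\rfloor+1-\varepsilon})$. Under the Strong Exponential Time Hypothesis the lower bound rises to $n^{k+1-\varepsilon}$. These results also hold for the uniform word problems of the corresponding semilattices with operators. Finally, we show that locality can require $\Omega(n^k)$ terms, and that ground interpolants can require depth $\Omega(n^k)$.

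## 1 Introduction

The description logics $\mathcal{EL}$ and $\mathcal{EL}^+$ are used for large ontologies because they admit polynomial subsumption tests [2]. Their roles are binary, whereas databases often contain relations of higher arity.

Sofronie-Stokkermans [16] extended $\mathcal{EL}^+$ with $n$-ary roles, compositions $r\circ(s_1,\dots,s_m)\sqsubseteq t$, and role restrictions $\exists r.(i,C)$. She translated subsumption into a uniform word problem for semilattices with operators, and solved it by instantiating the axioms over a finite set $\Psi(G)$ of terms. The resulting logics are presented there as PTIME logics. A cubic bound is stated in [16, Sect. 6.3], with a proof that keeps the set of roles fixed.

That proof uses a linear bound on $|\Psi(G)|$, which is valid for binary roles. We show that for higher arities neither another closure operator nor another algorithm can recover the cubic bound. A role of arity $k+1$ is said to have *rank* $k$, and $n$ denotes the input size. Our contributions are the following:

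- We classify subsumption for unbounded rank (Fig. 1). The full logic is EXPTIME-complete, hence not in PTIME.
- For fixed role axioms of rank at most $k$ we prove an upper bound $O(n^{k+2})$. For suitable such axioms, with $k\geq 2$, we prove an unconditional lower bound $n^{\lfloor k/2\rfloor+1-\varepsilon}$ on deterministic word RAMs. In particular, cubic time is impossible at rank 6.
- Under the Strong Exponential Time Hypothesis (SETH), we raise the lower bound to $n^{k+1-\varepsilon}$.
- We show that the $O(n^k)$ terms generated by the closure operator of [16] are necessary in the worst case, and that ground interpolants can need depth $\Omega(n^k)$.

**Fig. 1** CBox subsumption for unbounded rank. Each problem is complete for the class shown, with or without guards.

| | No role restrictions | Restrictions on left-hand sides | Restrictions on both sides |
|---|---|---|---|
| Compositions of binary roles only | PTIME | NP | PSPACE |
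| Arbitrary compositions | PSPACE | EXPTIME | EXPTIME |

We do not consider the identity inclusions and concrete domains of [16]. The lower bounds persist when these are added.

Later work on the algebraic approach concerns completeness for unary operators [13] and interpolation [15]. The hardness results in [2,3] use other constructors, and the $n$-ary quantifier of [4] ranges over successors of a binary role. We know of no earlier lower bound beyond PTIME-hardness for the constructors studied here.

The closest results come from formal language theory. Kaji et al. [12] found a similar contrast between PSPACE and EXPTIME for multiple context-free grammars, and Conrado et al. [6] proved SETH lower bounds for such grammars. Unconditional bounds $n^{\Omega(k)}$ were obtained from the time hierarchy theorem for games [1] and for automata intersection [17], and we follow that plan. To reach the exponent $\lfloor k/2\rfloor+1$ on RAMs, we adapt to alternating machines the ideas of single-use memory and online routing from the circuit simulations in [10,11].

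*Structure of the paper.* Sect. 2 introduces the logic and Sect. 3 proves the upper bounds. Sect. 4 explains how role axioms compute on graphs. This is applied to unbounded rank in Sect. 5 and to fixed role axioms in Sect. 6. Locality and interpolation are treated in Sect. 7.

## 2 Description logics with $n$-ary roles: generalities

Every role name $r$ has a rank $m\ge1$ and is interpreted as an $(m+1)$-ary relation. Concepts are built from concept names, $\top$ and $\bot$ using $\sqcap$ and $\exists r.(C_1,\dots,C_m)$. The last concept denotes the set of all $x$ such that $r(x,y_1,\dots,y_m)$ holds for some $y_1\in C_1,\dots,y_m\in C_m$.

**Definition 1 (CBox).** A CBox $\mathcal C$ consists of a finite set of general concept inclusions (GCIs) $C\sqsubseteq D$ and a finite set $R$ of role axioms as in Fig. 2. The rank of $R$ is the largest rank of a role in it. We write $C\sqsubseteq_{\mathcal C}D$ if $C\sqsubseteq D$ holds in all models of $\mathcal C$.

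**Fig. 2** Role axioms. The tuple $\bar y^{-i}$ is $\bar y$ without $y_i$.

| Name | Syntax | Semantics |
|---|---|---|
| inclusion | $r\sqsubseteq s$ | $r(x,\bar y)\to s(x,\bar y)$ |
| composition | $r\circ(s_1,\dots,s_m)\sqsubseteq t$ | $r(x,\bar y)\wedge\bigwedge_i s_i(y_i,\bar z_i)\to t(x,\bar z_1,\dots,\bar z_m)$ |
| deletion | $\exists r.(i,C)\sqsubseteq s$ | $r(x,\bar y)\wedge C(y_i)\to s(x,\bar y^{-i})$ |
| insertion | $s\sqsubseteq\exists r.(i,C)$ | $s(x,\bar y^{-i})\to\exists y_i\,(r(x,\bar y)\wedge C(y_i))$ |

Inclusions and compositions may have *guards*: additional premises requiring the entries after $x$ in the conclusion to belong to given concepts. A composition is *binary* if all its roles have rank 1.

In [16], role restrictions are introduced by definitions $s=\exists r.(i,C)$. Such a definition amounts to a deletion and an insertion. Conversely, each of these can be written as the definition of a fresh role together with an inclusion.

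The *size* $n$ of a subsumption problem is its number of symbols, with ranks counted in unary. By naming subconcepts we may assume, at linear cost, that:

- all GCIs have the form $A_1\sqcap A_2\sqsubseteq B$, $A\sqsubseteq\exists r.\bar B$ or $\exists r.\bar A\sqsubseteq B$;
- the concepts $A,A_i,B,B_i$, the concepts in role axioms and the two concepts to be compared belong to the set $\mathcal N$ consisting of the concept names, $\top$ and $\bot$.

As in [16], concepts can be read as terms over bounded semilattices with operators $f_r$ which are monotone and return $0$ if some argument is $0$. Role axioms then become inequalities. A composition becomes
$$f_r(f_{s_1}(\bar z_1),\dots,f_{s_m}(\bar z_m))\le f_t(\bar z_1,\dots,\bar z_m).$$
A deletion becomes $f_r(y_1,\dots,C,\dots,y_m)\le f_s(\bar y^{-i})$, and an insertion is the converse inequality. Guards become premises $z\le C$. We denote the resulting class of algebras by $\mathsf{SLO}(R)$.

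## 3 Completion and upper bounds

### 3.1 A completion calculus

We extend the calculus of [2]. A *fact* is an inclusion $A\sqsubseteq B$ or $A\sqsubseteq\exists r.\bar B$ over $\mathcal N$. The initial facts are $A\sqsubseteq A$ and $A\sqsubseteq\top$. The rules are:

| Axiom in $\mathcal C$ | Premises | Conclusion |
|---|---|---|
| $A_1\sqcap A_2\sqsubseteq B$ | $A\sqsubseteq A_1$, $A\sqsubseteq A_2$ | $A\sqsubseteq B$ |
| $A'\sqsubseteq\exists r.\bar B$ | $A\sqsubseteq A'$ | $A\sqsubseteq\exists r.\bar B$ |
| $\exists r.\bar C\sqsubseteq D$ | $A\sqsubseteq\exists r.\bar B$, all $B_i\sqsubseteq C_i$ | $A\sqsubseteq D$ |
| none | $A\sqsubseteq\exists r.\bar B$, some $B_i\sqsubseteq\bot$ | $A\sqsubseteq\bot$ |
| $r\sqsubseteq s$ | $A\sqsubseteq\exists r.\bar B$ | $A\sqsubseteq\exists s.\bar B$ |
| $r\circ(s_1,\dots,s_m)\sqsubseteq t$ | $A\sqsubseteq\exists r.\bar B$, all $B_i\sqsubseteq\exists s_i.\bar C_i$ | $A\sqsubseteq\exists t.(\bar C_1,\dots,\bar C_m)$ |
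| $\exists r.(i,C)\sqsubseteq s$ | $A\sqsubseteq\exists r.\bar B$, $B_i\sqsubseteq C$ | $A\sqsubseteq\exists s.\bar B^{-i}$ |
| $s\sqsubseteq\exists r.(i,C)$ | $A\sqsubseteq\exists s.\bar B^{-i}$ | $A\sqsubseteq\exists r.\bar B$ with $B_i=C$ |

A guard $D$ on an entry $B$ of the conclusion contributes the premise $B\sqsubseteq D$.

**Theorem 1.** *For a normalized CBox $\mathcal C$ with role axioms $R$, and $A,B\in\mathcal N$, the following are equivalent:*

1. *$A\sqsubseteq_{\mathcal C}B$.*
2. *$A\sqsubseteq B$ or $A\sqsubseteq\bot$ is derivable.*
3. *In $\mathsf{SLO}(R)$, the inequalities corresponding to the GCIs entail $A\le B$.*

*Proof:* By monotonicity and preservation of $0$, every rule is sound in $\mathsf{SLO}(R)$. This gives (2)⇒(3). The algebra of subsets of a model of $R$ belongs to $\mathsf{SLO}(R)$, which gives (3)⇒(1).

For (1)⇒(2), suppose that $A\sqsubseteq\bot$ is not derivable. The *canonical model* has as its domain all $X\in\mathcal N$ for which $X\sqsubseteq\bot$ is not derivable. An element $X$ belongs to the concept $Y\in\mathcal N$ iff $X\sqsubseteq Y$ is derivable, and $(X,\bar Y)$ belongs to $r$ iff $X\sqsubseteq\exists r.\bar Y$ is derivable. By the fourth rule, the $Y_i$ then lie in the domain.

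Every element $Y$ belongs to the concept $Y$. Hence closure under each rule implies that the corresponding axiom holds. By (1), the element $A$ belongs to $B$, so $A\sqsubseteq B$ is derivable. □

All our complexity results for subsumption therefore hold for the corresponding uniform word problems as well.

### 3.2 Complexity

**Theorem 2.** *Fix $k\ge1$. If all roles have rank at most $k$ and there are $\rho$ role axioms, subsumption is decidable in time $O((\rho+1)n^{k+2})$.*

*Proof:* The first four rules have $O(n^{k+2})$ instances altogether. Each inclusion, deletion or insertion has $O(n^{k+1})$ instances.

Split the composition rule into $m$ steps, the $i$-th of which replaces $B_i$ by $\bar C_i$. As all ranks are positive, every intermediate tuple has at most $k+1$ entries, including $A$. An instance of step $i$ is determined by its conclusion and by $B_i$. So each composition contributes $O(n^{k+2})$ instances.

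All instances are ground Horn clauses, whose consequences can be computed in linear time [8]. □

**Theorem 3.** *The upper bounds in Fig. 1 hold.*

*Proof:* For unbounded rank the preceding construction takes exponential time. For the other bounds, call a fact *long* if it contains a role of rank at least 2, and *short* otherwise. There are $O(n^3)$ short facts.

*PTIME.* With binary compositions only and no role restrictions, the tuple $\bar B$ of every derivable long fact occurs in a GCI. So there are polynomially many derivable facts and applicable rule instances.

*NP.* With binary compositions only, every rule has at most one long premise. Thus a long fact is obtained from short facts through a chain of long facts. Without insertions, ranks do not increase along the chain. If a role occurs twice, there is no deletion between the occurrences, so the same fact occurs twice. Chains of length at most $n$ therefore suffice. A certificate lists the required short facts in order of derivation, each with its rule instance and its chain.

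*PSPACE.* We maintain a set $S$ of derived short facts. To test whether a long fact follows from $S$ by rules with long conclusions, we guess a derivation backwards. We check short premises against $S$ and store the pending long premises.

If all compositions are binary, at most one fact is pending. If there are no role restrictions, give a role fact the weight $\operatorname{rank}-1$. In a composition,
$$\operatorname{rank}(t)-1=(\operatorname{rank}(r)-1)+\sum_i(\operatorname{rank}(s_i)-1).$$
So the total pending weight never increases, and at most $n$ long facts are pending. In both cases the test is in NPSPACE = PSPACE.

We now enumerate the rule instances with short conclusions, add to $S$ the conclusions of those whose premises are available, and repeat. After polynomially many rounds $S$ contains all derivable short facts. □

## 4 Role axioms as programs on graphs

A *graph* $\Gamma$ is a finite set of concept names, called *nodes*, with relations on them indexed by *base roles*. Tuples of binary base roles are labelled *edges*. We assume that:

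- every node has a loop labelled $e$, and there are no other $e$-edges;
- every label $a$ has a companion $\bar a$ denoting the reversed edges, with $\bar{\bar a}=a$;
- there is a distinguished node $o$, and a base role $\mathsf{start}$ of the required rank whose only tuple is $(o,\dots,o)$.

Let $\mathcal T_\Gamma$ contain $u\sqsubseteq\exists r.\bar v$ for every tuple $(u,\bar v)$ of every base role $r$.

We use sets $R$ of unguarded axioms with no base roles on right-hand sides. Deletions test for a node or for $\top$, and insertions insert a node. Let $[r]$ denote the least relations on the nodes which contain the base relations and are closed under these operations and under the inclusions and compositions of $R$.

**Lemma 1.** *For nodes $u,\bar v$, we have $u\sqsubseteq_{\mathcal T_\Gamma\cup R}\exists r.\bar v$ iff $(u,\bar v)\in[r]$.*

*Proof:* The first, third and fourth rules never apply. So the only derivable facts $A\sqsubseteq B$ are the initial ones, and the derivable role facts are exactly the tuples of the relations $[r]$. One direction follows by soundness. The other follows from the canonical model, which interprets each node $v$ as $\{v\}$. □

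We think of a tuple $(u_0,\dots,u_k)\in[r]$ as the positions of heads $0,\dots,k$ of an automaton in state $r$. The axiom
$$r\circ(e,\dots,e,a,e,\dots,e)\sqsubseteq r',$$
with $a$ in position $i\ge1$, *moves head $i$ along $a$* and changes the state to $r'$. For head $0$, the same is achieved by $\bar a\circ(r)\sqsubseteq r'$. Sequences of operations always use fresh intermediate roles.

**Example 1 (Equality test).** Give the nodes in some set $U$ distinct binary codes of equal length. Attach to each $u\in U$ a cycle with fresh inner nodes, labelled $\mathsf{open}\;\mathrm{code}(u)\;\mathsf{close}$. Assume that these labels occur nowhere else, and that heads $i\ne j$ are in $U$ in state $r$.

From $r$, move both heads along $\mathsf{open}$, reaching a fresh state $p$. For each $b\in\{0,1\}$, allow both heads to move along $b$ from $p$ back to $p$. From $p$, move both along $\mathsf{close}$, reaching $r'$.

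This passes from $[r]$ to $[r']$ exactly the tuples with $u_i=u_j$. The axioms do not depend on $U$.

## 5 Lower bounds for unbounded rank

### 5.1 Compositions and role restrictions separately

PTIME-hardness is inherited from propositional Horn entailment.

**Theorem 4.** *Subsumption is*

1. *NP-hard if all role axioms are deletions;*
2. *PSPACE-hard if all role axioms are compositions;*
3. *PSPACE-hard if all role axioms are deletions or insertions.*

*Proof:* (1) Consider a CNF formula with $v$ variables and $m$ clauses. Use nodes $o,\mathsf T,\mathsf F$ and a base role $r_0$ with the single tuple
$$(o,\ \mathsf T^m\mathsf F^m,\dots,\mathsf T^m\mathsf F^m,\ o),$$
which has one group of $2m$ entries for each variable.

For $1\le i\le v$, provide two sequences of deletions from $r_{i-1}$ to $r_i$. They remove the first and the last $m$ entries of group $i$, respectively. The tuples of $[r_v]$ then represent all assignments, with each value repeated $m$ times.

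For every literal of clause $j$, provide a sequence from $r_{v+j-1}$ to $r_{v+j}$ which deletes one entry of every group. In the group of the literal's variable it tests for the value satisfying the literal, and elsewhere it tests for $\top$. The group lengths do not depend on earlier choices, so all positions are well defined. The formula is satisfiable iff $(o,o)\in[r_{v+m}]$.

(2) Deciding whether deterministic finite automata $\mathcal A_1,\dots,\mathcal A_k$ over $\{0,1\}$ accept a common word is PSPACE-complete [14]. We may assume $k\ge2$. Take their disjoint union and a new node $o$. Add an edge $\mathsf{go}_i$ from $o$ to the initial state of $\mathcal A_i$, and edges $\mathsf{end}$ from all final states to $o$.

From $\mathsf{start}$, move each head $i=1,\dots,k$ along $\mathsf{go}_i$, reaching $r$. For each $b\in\{0,1\}$, move all these heads along $b$ from $r$ back to $r$. From $r$, move them along $\mathsf{end}$, reaching $s$. A common word exists iff $(o,\dots,o)\in[s]$.

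(3) The construction in (2) never moves head $0$. Replace a move of head $i$ along $a$ from $p$ to $p'$ by the axioms $\exists p.(i,u)\sqsubseteq q$ and $q\sqsubseteq\exists p'.(i,v)$, with a fresh role $q$ for each $a$-edge $(u,v)$. □

### 5.2 Simulation of alternating machines

We use alternating machines with one binary work tape, divided into blocks $0,\dots,d-1$ of $\ell$ cells each, where $d\geq2$. Initially the tape contains zeros and the head is on its first cell. The input $w$ is read by random access: the machine can inspect $w(u)$, where $u$ is the number in block $0$, and $w(u)$ is blank for $u\ge|w|$.

Each state does one of the following:

- it accepts;
- it branches existentially or universally to two states, without changing the tape;
- it writes a bit, moves the head or performs a test, and enters a specified state.

A test can concern the scanned bit, the symbol $w(u)$, or whether the head is at an end of a block or of the tape. A failed test rejects. The machine accepts if it has a finite accepting computation tree.

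**Lemma 2.** *For each such machine $M$ and each $d\ge2$ there is a set $R_{M,d}$ of inclusions, compositions and deletions, of rank $2d-2$, with the following property. Given $w$ and $\ell$ with $|w|<2^\ell$, one can construct in time $2^\ell\ell^{O(1)}+O(d)$ GCIs and a subsumption which follows from them and $R_{M,d}$ iff $M$ accepts $w$. For fixed $M$, the set $R_{M,d}$ is computable in time polynomial in $d$.*

*Proof:* The *tape nodes* are the pairs $(u,j)$ with $u\in\{0,1\}^\ell$ and $1\le j\le\ell$. Put $o=(0^\ell,1)$. The graph contains:

- edges $\mathsf{right}$ from $(u,j)$ to $(u,j+1)$ for $j<\ell$;
- edges $\mathsf{write}_b$ which set the $j$-th bit of $u$ to $b$;
- loops recording $u_j$, $w(u)$ and the truth values of $j=1$ and $j=\ell$;
- edges $\mathsf{any}$ from $o$ to every tape node;
- the cycles of Example 1 at all tape nodes;
- a base role $\delta$ containing $(x,x,x)$ for every tape node $x$.

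Suppose that the machine scans cell $j$ of block $c$. We represent its tape by the tuple $(x_0,\dots,x_{d-1})$, where $x_i$ consists of the contents of block $i$ and an offset. The offset is $\ell$ for $i<c$, is $j$ for $i=c$, and is $1$ for $i>c$.

Each write, move or test then amounts to following an edge in one component, possibly with a condition on $c$ or a change of $c$. For instance, crossing from block $c$ to block $c+1$ only follows the loop "$j=\ell$" in component $c$. These operations make sense on arbitrary tuples of tape nodes, and they take representations to representations.

For every state $q$ and block $c$ we introduce a role $\mathsf{acc}_{q,c}$ of rank $d-1$, with the following axioms.

- *Accepting $q$.* From $\mathsf{start}$, move all $d$ heads along $\mathsf{any}$, reaching $\mathsf{acc}_{q,c}$.
- *A step from $(q,c)$ to $(q',c')$ which follows $a$ in component $i$.* From $\mathsf{acc}_{q',c'}$, move head $i$ along $\bar a$, reaching $\mathsf{acc}_{q,c}$.
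- *Existential branching to $q',q''$.* Include $\mathsf{acc}_{q',c}$ and $\mathsf{acc}_{q'',c}$ in $\mathsf{acc}_{q,c}$.
- *Universal branching to $q',q''$.* Use
$$\delta\circ(\mathsf{acc}_{q',c},\mathsf{acc}_{q'',c})\sqsubseteq p$$
with a fresh role $p$ of rank $2d-2$. Test heads $i$ and $d-1+i$ for equality, for $1\le i<d$. Then delete the last $d-1$ heads, testing for $\top$, and reach $\mathsf{acc}_{q,c}$.

In the last case $[p]$ consists of all $(x,\bar y,\bar z)$ with $(x,\bar y)\in[\mathsf{acc}_{q',c}]$ and $(x,\bar z)\in[\mathsf{acc}_{q'',c}]$. So these axioms compute the intersection of the two relations.

The relations $[\mathsf{acc}_{q,c}]$ are therefore the least solution of the usual conditions defining accepting configurations. By Lemma 1, $M$ accepts from its initial state $q_0$ iff $o\sqsubseteq\exists\mathsf{acc}_{q_0,0}.(o,\dots,o)$ is entailed. □

**Theorem 5.** *Subsumption with inclusions, compositions and deletions is EXPTIME-hard. Hence all entries of Fig. 1 are completeness results.*

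*Proof:* EXPTIME equals alternating polynomial space [5]. Take $\ell=\lceil\log_2(|w|+2)\rceil$, and let $d$ be a sufficiently large polynomial in $|w|$. A machine of our type can copy its input to the tape, using block $0$ as a counter, and then simulate a given alternating polynomial-space machine. Now apply Lemma 2. □

## 6 Complexity for fixed role axioms

By a *RAM* we mean a deterministic random access machine with words of logarithmic length and the usual arithmetic and Boolean instructions. The notation $\tilde O$ hides polylogarithmic factors. In this section, up to Theorem 6, $m$ denotes the length of the machine's input $w$.

We use the following consequence of the hierarchy theorem of Cook and Reckhow [7]:

> For each integer $d\ge2$, some language is decidable on a RAM in time $\tilde O(m^d)$, but not in time $O(m^{d-\varepsilon})$ for any $\varepsilon>0$.

Their logarithmic-cost machines and our RAMs simulate each other with polylogarithmic overhead on polynomial-time computations, so the choice of model does not affect this statement.

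### 6.1 RAM time and alternating space

It is classical that time $T$ can be simulated in alternating space $O(\log T)$ [5]. In Lemma 2 the hidden constant would divide the exponent of our lower bound. We therefore need a simulation with only $\log_2T+O(\log\log T)$ bits.

We first arrange that every stored item is read at most once, as in [10,11].

**Lemma 3.** *Fix a RAM running in time $\tilde O(m^d)$, and let $\ell\ge\log_2m$. Its computation can be represented by a sequence of records $Z_0,Z_1,\dots$ of $\ell^{O(1)}$ bits each, such that:*

1. *A record $Z_t$ may contain a request $a_t\le t$. All requests are distinct.*
2. *$Z_{t+1}=F(Z_t,Z_{a_t},w(\lfloor t/Q\rfloor))$, where the second argument is omitted if there is no request, and $Q=\ell^{O(1)}$ is a power of two.*
3. *Given $\ell$, each bit of $Z_0$, of $Q$ and of a value of $F$ is computable in space $O(\log\ell)$.*
4. *After $m^d\ell^{O(1)}$ steps the record is constant and contains the answer.*

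*Proof:* A record contains a step counter, a request field with a flag, a data field, and the configuration of a Turing machine with $\ell^{O(1)}$ cells. This machine holds the registers of the RAM and executes its instructions. The function $F$ increments the counter and performs one step of the Turing machine. On demand, it also copies the counter, or the data field of the requested record, to a buffer of that machine. All this takes logarithmic space in the record length.

The memory of the RAM is kept in a binary trie of depth $O(\log m)$, whose missing subtrees stand for zeros. A trie node is stored by placing it in the data field of a record. The index of that record serves as the pointer to the node, and different stored nodes receive different indices.

To access a memory cell, the machine requests the nodes on its path and keeps them on its tape. It then stores new versions of all these nodes, from the leaf upwards, and remembers the new root. The old versions become unreachable, so no index is requested twice.

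Each RAM instruction takes $\ell^{O(1)}$ steps. Choose $Q$ large enough to process and store one input symbol. The first $(m+1)Q$ steps load the input, and the remaining steps simulate the RAM. Once it halts, $F$ leaves the record unchanged. □

An alternating machine with our space bound cannot hold both $t$ and $a_t$. We transform one into the other in place, using rank and select operations as in a wavelet tree [9].

**Lemma 4.** *Let $d\ge2$, and let $\Lambda$ be decidable on a RAM in time $\tilde O(m^d)$. There are an alternating machine $M$ and a constant $c$ such that $M$, with $d$ blocks of length*
$$\ell=\lceil\log_2m+c\log_2\log_2m\rceil,$$
*accepts a sufficiently long input iff it belongs to $\Lambda$.*

*Proof:* The tape holds a *register* of $L=d\ell-c'\lceil\log_2\ell\rceil$ bits, and $O(\log\ell)$ auxiliary bits. The auxiliary bits are kept, with delimiters, in a window around the head. This window is moved through the register as needed, so the register needs no markers.

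The constant $c'$ accommodates the auxiliary storage used below, and does not depend on $c$. For sufficiently large $c$, the number $T=2^{L-1}$ exceeds the number of steps in Lemma 3. Thus $Z_{T-1}$ contains the answer.

**Step 1: Lists of requests.** Give each $t<T$ an $L$-bit *key*. The key is $1a_t$ if $Z_t$ has a request and $0t$ otherwise, with numbers written in $L-1$ bits. The keys are distinct.

For a bit string $u$, let $S_u$ be the increasing list, indexed from $0$, of all $t$ whose key starts with $u$. Then $|S_u|\le2^{L-|u|}$, so $u$ and a position in $S_u$ together fit into the register. For the empty string $\lambda$ we have $S_\lambda[t]=t$.

For $|u|<L$ and a bit $b$, call $j$ a *$b$-position* of $S_u$ if $S_u[j]$ exists and belongs to $S_{ub}$. Let $I_{u,v}$ be the interval of all $(L-|u|)$-bit numbers which start with $v$. If all these numbers are positions of $S_u$, let $N_b(u,v)$ be the number of $b$-positions among them. Otherwise $N_b(u,v)$ is undefined.

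The machine verifies claimed values of four partial, bit-valued functions:

- $\mathrm{Rec}(t,i)$, the $i$-th bit of $Z_t$;
- $\mathrm{Key}(u,j)$, the bit $b$ for which $j$ is a $b$-position of $S_u$;
- $\mathrm{Count}(u,v,b,i)$, the $i$-th bit of $N_b(u,v)$;
- $\mathrm{Read}(t,i)$, the $i$-th bit of $Z_{a_t}$.

To *call* a function, the machine guesses its value and branches universally. One branch continues with the guess. The other overwrites the tape with the arguments and verifies the guess. No stack is needed.

**Step 2: Passing between lists.** The operation *Down* converts a $b$-position $j$ of $S_u$ into the position $j'$ of the same entry in $S_{ub}$. Thus $j'$ is the number of $b$-positions below $j$.

The register contains a string $uvz$. Initially $v=j$ and $z$ is empty, with value $0$. The invariant is that $j\in I_{u,v}$ and that $z$ counts the $b$-positions of $I_{u,v}$ below $j$. While $v$ is nonempty, write $v=v'\beta$ and proceed as follows:

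- Replace the bit $\beta$ by $0$ and regard it as the new leading bit of $z$.
- If $\beta=1$, add $N_b(u,v'0)$ to $z$.

The addition is done in place, with one call to Count for each bit. At the end $z=j'<2^{L-|u|-1}$. Overwriting its leading zero with $b$ gives $(ub,j')$.

The converse operation *Up* starts from $(ub,j')$, remembers $b$, and takes $v$ empty and $z=0j'$. While $z$ is nonempty, it proceeds as follows:

- Guess a bit $\beta$. If $\beta=1$, subtract $N_b(u,v0)$ from $z$.
- Reject if the result is negative or has leading bit $1$.
- Replace the leading bit of $z$ by $\beta$ and regard it as the new last bit of $v$.

Finally it checks that $\mathrm{Key}(u,v)=b$.

Suppose that Up succeeds and that its calls return defined, correct values. The subtracted numbers sum to $j'$, and together they count the $b$-positions below $v$. Hence $S_{ub}[j']$ exists and equals $S_u[v]$. Conversely, if that entry exists, the guesses which reverse Down succeed.

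**Step 3: The four functions.**

- $\mathrm{Rec}(t,i)$ runs the algorithm for $Z_0$ or for $F$. It obtains argument bits by calling $\mathrm{Rec}(t-1,\cdot)$ and, if there is a request, $\mathrm{Read}(t-1,\cdot)$. The input symbol is guessed and checked on a separate branch, which shifts $\lfloor(t-1)/Q\rfloor$ into block $0$. If this number does not fit, the symbol is blank.
- $\mathrm{Key}(u,j)$ remembers $|u|$ and applies Up until it reaches a pair $(\lambda,t)$. It rejects if $t\ge T$. Otherwise it obtains the required bit of the key from $t$ and from calls to $\mathrm{Rec}(t,\cdot)$.
- $\mathrm{Count}(u,v,b,i)$ uses Key if $I_{u,v}$ is a singleton. Otherwise it adds $N_b(u,v0)$ and $N_b(u,v1)$ bit by bit, keeping only the current bit and the carry.
- $\mathrm{Read}(t,i)$ starts from $(\lambda,t)$. It repeatedly calls Key and applies Down, until the register contains the whole key $1a_t$. It then calls $\mathrm{Rec}(a_t,i)$.

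All arguments are formed in place. Besides the register, these procedures use a constant number of $O(\log\ell)$-bit counters and the workspace of $F$. The machine starts by verifying that the answer bit of $Z_{T-1}$ is $1$.

**Step 4: Correctness.** By induction on finite accepting trees, using Step 2, every successfully verified value is defined and correct.

Conversely, we show that correct guesses give a finite tree. Assign a *time* to each defined call. It is $t$ for $\mathrm{Rec}(t,\cdot)$ and $\mathrm{Read}(t,\cdot)$, it is $S_u[j]$ for $\mathrm{Key}(u,j)$, and it is $S_u[\max I_{u,v}]$ for Count.

Order the calls by time. Among calls with the same time, put Rec first, then Key by increasing $|u|$, then Count by increasing interval length, and Read last.

With correct guesses, Up and Down only count intervals lying strictly before the entry being converted, so these calls have earlier times. The final check in Up has the same time and a shorter prefix. The other calls in Step 3 also decrease in this order, since $a_t\le t$. Hence the recursion terminates. □

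### 6.2 Time lower bounds

**Theorem 6.** *For every $k\ge2$ there is a fixed finite set $R_k$ of unguarded inclusions, compositions and deletions, of rank at most $k$, with the following property. For no $\varepsilon>0$ can a RAM decide subsumption with respect to CBoxes with role axioms $R_k$ in time*
$$O(n^{\lfloor k/2\rfloor+1-\varepsilon}).$$
*This holds already over a fixed finite set of roles of rank at most $k$.*

*Proof:* Put $d=\lfloor k/2\rfloor+1$, and take the language $\Lambda$ given by the hierarchy theorem. Let $M$ be the machine of Lemma 4, and put $R_k=R_{M,d}$. Its rank is $2d-2\le k$.

Since $2^\ell=\tilde O(m)$, Lemma 2 reduces $\Lambda$ in time $\tilde O(m)$ to subsumption problems of size $n=\tilde O(m)$ over a fixed set of roles. An algorithm running in time $O(n^{d-\varepsilon})$, with $0<\varepsilon<1$, would decide $\Lambda$ in time $O(m^{d-\varepsilon/2})$. This is a contradiction. □

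**Corollary 1.** *There is a fixed set of role axioms of rank 6 for which subsumption cannot be tested in cubic time on a RAM. No single exponent works for all fixed sets of role axioms.*

Two observations indicate the limits of this argument.

First, it uses both $n$-ary compositions and role restrictions. If either is omitted, Theorem 3 gives a PSPACE algorithm for all ranks at once. Proving that the exponents are then unbounded would separate PTIME from PSPACE.

Second, fix $R$ and an even bound $k$ on all ranks. In the proof of Theorem 3, now call a fact short if its rank is at most $k/2$. By the weight identity, every rule has at most one long premise. With Savitch's algorithm for the chains of long facts, subsumption takes space $\tilde O(n^{k/2+1})$ and quasi-polynomial time. A quasi-linear reduction from a larger RAM time class would thus simulate time $T$ in quasi-polynomial time and space $T^{1-\eta}$, for some $\eta>0$. We know of no such simulation.

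A larger exponent does follow from SETH. This hypothesis implies that for no $\eta>0$ can satisfiability of CNF formulae with $v$ variables and $m$ clauses be decided in time $2^{(1-\eta)v}m^{O(1)}$. We use the splitting technique of Williams [18], cf. also [6].

**Theorem 7.** *Assume SETH. For every $k\ge1$ there is a fixed set of compositions of rank $k$ for which subsumption is not decidable in time $O(n^{k+1-\varepsilon})$ for any $\varepsilon>0$.*

*Proof:* Split the variables into groups $0,\dots,k$ of nearly equal size. For every assignment to group $i$, attach to $o$ a cycle with fresh inner nodes, labelled
$$\mathsf{go}_i\;b_1\cdots b_m\;\mathsf{end},$$
where $b_j=1$ iff the assignment satisfies clause $j$.

From $\mathsf{start}$, move every head $i$ along $\mathsf{go}_i$, reaching $r$. For each nonzero vector $(\beta_0,\dots,\beta_k)\in\{0,1\}^{k+1}$, move every head $i$ along $\beta_i$ from $r$ back to $r$. From $r$, move all heads along $\mathsf{end}$, reaching $s$. These axioms depend only on $k$.

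The heads choose an assignment, and they complete round $j$ iff it satisfies clause $j$. So $(o,\dots,o)\in[s]$ iff the formula is satisfiable. The instance has size $O(m\,2^{v/(k+1)})$, which gives the claim. □

## 7 Locality and interpolation in semilattices with operators

Let $k\ge2$, let $p_1,\dots,p_k\ge2$ be pairwise coprime, and put $N=p_1\cdots p_k$. Introduce constants $u_{i,j}$ for $j\in\mathbb Z/p_i$, and write $\bar u_j=(u_{1,j},\dots,u_{k,j})$. The tuples $\bar u_0,\dots,\bar u_{N-1}$ are distinct. For a binary role $a$, put $g=f_a$ and
$$\mathsf{Cyc}=\{u_{i,j}\le g(u_{i,j+1})\mid 1\le i\le k,\ j\in\mathbb Z/p_i\}.$$

The problems below have size $n=\Theta(\sum_i p_i)$. For fixed $k$, the pairwise coprime numbers $p_i=1+i\cdot k!\cdot t$, with $t\to\infty$, give $N=\Theta(n^k)$. If $k$ varies, the first $k$ primes give $N=2^{\Omega(\sqrt n)}$.

In the models constructed below, the $u_{i,j}$ denote singletons arranged in $k$ disjoint $a$-cycles.

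### 7.1 The size of closure operators

The axiom $r\circ(a,\dots,a)\sqsubseteq r$ has, with $f=f_r$, the flat form
$$\bigwedge_{i=1}^k z_i\le g(x_i)\ \to\ f(\bar z)\le f(\bar x).\tag{K}$$
In [16], $\Psi$-locality means that an unsatisfiable set $G$ of ground clauses is already refuted by the instances of the axioms whose operator terms lie in $\Psi(G)$. The operator used there produces $O(n^k)$ terms for a fixed signature and flat $G$. We show that this is optimal, even if arbitrary ground terms are allowed.

**Theorem 8.** *The set $G=\mathsf{Cyc}\cup\{c\le f(\bar u_0),\ c\not\le f(\bar u_{N-1})\}$ is unsatisfiable in bounded semilattices with monotone operators satisfying (K). Every set of ground instances of (K) which suffices for this contains at least $N-1$ different $f$-terms. Hence, for fixed $k$, $\Psi$-locality requires $|\Psi(G)|=\Omega(n^k)$ for these sets $G$.*

*Proof:* By (K), $f(\bar u_j)\le f(\bar u_{j+1})$ for all $j$. So $G$ is unsatisfiable.

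For $1\le m<N$, let $\mathcal A_m$ be the algebra of subsets of the union of the cycles with one further point $o$. Interpret $g$ as preimage under $a$, $c$ as $\{o\}$, and any additional constants as $\emptyset$. Put
$$f(U_1,\dots,U_k)=\begin{cases}\{o\}&\text{if }\bar u_j\in U_1\times\dots\times U_k\text{ for some }0\le j<m,\\ \emptyset&\text{otherwise.}\end{cases}$$
The operators are monotone and $G$ holds. So one of the chosen instances of (K) fails in $\mathcal A_m$.

In that instance, the product of the values of $\bar z$ contains some $\bar u_j$ with $j<m$. The product of the values of $\bar x$ therefore contains $\bar u_{j+1}$, but it contains none of $\bar u_0,\dots,\bar u_{m-1}$. Thus $m$ is the least index of a tuple in this second product.

By induction on ground terms, the part of the value of a term which lies on the cycles is the same in all $\mathcal A_m$. So the term $f(\bar x)$ determines $m$, and $N-1$ different terms are needed. □

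### 7.2 The depth of interpolants

If $A\wedge B$ is unsatisfiable in a class of algebras, a *ground interpolant* is a ground formula which follows from $A$, is inconsistent with $B$, and contains only their common constants. The existence of such interpolants for composition axioms is treated in [16, Sect. 7]. We allow them to use all operators.

Let $R=\{r\circ(a,\dots,a)\sqsubseteq s,\ a\circ(s)\sqsubseteq r\}$, where $r$ and $s$ have rank $k$. With constants $b,c,d$, put
$$A=\{c\le b,\ b\le g(b),\ b\le d\},\qquad B=\mathsf{Cyc}\cup\{d\le f_r(\bar u_0),\ c\not\le f_r(\bar u_{N-1})\}.$$

**Theorem 9.** *$A\wedge B$ is unsatisfiable in $\mathsf{SLO}(R)$, and $c\le g^{N-1}(d)$ is an interpolant. Every ground interpolant contains a term of operator depth at least $N-2$.*

*Proof:* Clearly $A$ entails $c\le g^{N-1}(d)$. From $\mathsf{Cyc}$ and $R$ we obtain
$$g(f_r(\bar u_j))\le g(f_s(\bar u_{j+1}))\le f_r(\bar u_{j+1}).$$
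So $B$ entails $g^{N-1}(d)\le f_r(\bar u_{N-1})$, which proves the first claim.

Let $\mathcal I$ consist of the cycles and an $a$-path $y_{N-2}\to\dots\to y_0$. Interpret $c$ as $\{y_{N-2}\}$ and $d$ as the whole path. For $0\le j\le m\le N-2$, put $(y_m,\bar u_j)$ in $r$ and $(y_m,\bar u_{j+1})$ in $s$. Then $\mathcal I$ satisfies $R$ and $B$.

Obtain $\mathcal J$ by removing $y_{N-2}$ and adding points $y,y'$ with $a$-edges $y\to y'$ and $y'\to y'$. Relate both new points to all $\bar u_j$ by $r$ and by $s$, and put both in $d$. Interpret $c$ as $\{y\}$ and $b$ as $\{y,y'\}$. Then $\mathcal J$ satisfies $R$ and $A$.

Consider terms over the common constants $c,d$. All cycle points, in both models, satisfy the same terms. Consequently a term starting with $f_r$ or $f_s$ holds either at all non-cycle points of both models or at none.

By induction on $m\le N-3$, the points $y'$ and $y_m$ agree on terms of depth at most $m$. It follows that $y$ in $\mathcal J$ and $y_{N-2}$ in $\mathcal I$ agree on terms of depth at most $N-2$. The points common to the two models satisfy the same terms in both.

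Hence $\mathcal I$ and $\mathcal J$ satisfy the same inequalities between terms of depth at most $N-3$. An interpolant is true in $\mathcal J$ and false in $\mathcal I$, so it contains a deeper term. □

Since this is a bound on depth, it also applies when common subterms are shared.

## 8 Conclusions

We have shown that the extension of $\mathcal{EL}^+$ with $n$-ary compositions and role restrictions is tractable for every bound on the rank, but EXPTIME-complete without such a bound. For fixed role axioms of rank $k\ge2$, the optimal worst-case exponent on deterministic RAMs lies between $\lfloor k/2\rfloor+1$ and $k+2$. Under SETH it lies between $k+1$ and $k+2$. The number of terms needed for locality is $\Theta(n^k)$ in the worst case.

Two questions remain open. One is whether the last factor $n$ in the upper bound can be removed. The other is which syntactic conditions on $n$-ary compositions give an exponent independent of the rank.

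## References

1. A. Adachi, S. Iwata, T. Kasai. Some combinatorial game problems require $\Omega(n^k)$ time. *J. ACM* 31, 1984.
2. F. Baader, S. Brandt, C. Lutz. Pushing the $\mathcal{EL}$ envelope. *IJCAI*, 2005.
3. F. Baader, S. Brandt, C. Lutz. Pushing the $\mathcal{EL}$ envelope further. *OWLED*, 2008.
4. F. Baader, E. Karabaev, C. Lutz, M. Theißen. A new $n$-ary existential quantifier in description logics. *KI*, 2005.
5. A. Chandra, D. Kozen, L. Stockmeyer. Alternation. *J. ACM* 28, 1981.
6. G. K. Conrado, A. H. Kjelstrøm, A. Pavlogiannis, J. van de Pol. Program analysis via multiple context free language reachability. arXiv:2411.06383.
7. S. Cook, R. Reckhow. Time bounded random access machines. *J. Comput. Syst. Sci.* 7, 1973.
8. W. Dowling, J. Gallier. Linear-time algorithms for testing the satisfiability of propositional Horn formulae. *J. Logic Programming* 1, 1984.
9. R. Grossi, A. Gupta, J. S. Vitter. High-order entropy-compressed text indexes. *SODA*, 2003.
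10. D. Heath. Parallel RAM from cyclic circuits. Preprint, 2023.
11. D. Heath, V. Kolesnikov, R. Ostrovsky. Tri-state circuits: a circuit model that captures RAM. *CRYPTO*, 2023.
12. Y. Kaji, R. Nakanishi, H. Seki, T. Kasai. The universal recognition problems for multiple context-free grammars and for linear context-free rewriting systems. *IEICE Trans. Inf. Syst.* E75-D, 1992.
13. S. Kikot, A. Kurucz, Y. Tanaka, F. Wolter, M. Zakharyaschev. Kripke completeness of strictly positive modal logics over meet-semilattices with operators. arXiv:1708.03403.
14. D. Kozen. Lower bounds for natural proof systems. *FOCS*, 1977.
15. D. Peuter, V. Sofronie-Stokkermans, S. Thunert. On $P$-interpolation in local theory extensions and applications to the study of interpolation in the description logics $\mathcal{EL},\mathcal{EL}^+$. arXiv:2307.08843.
16. V. Sofronie-Stokkermans. Locality and applications to subsumption testing and interpolation in $\mathcal{EL}$ and some of its extensions. arXiv:1311.2973.
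17. J. Swernofsky, M. Wehar. On the complexity of intersecting regular, context-free, and tree languages. *ICALP*, 2015.
18. R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theor. Comput. Sci.* 348, 2005.
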